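# A 0.583-Approximation for Adaptive Seeding in the Triggering Model

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; influence maximization; adaptive seeding; approximation algorithms; submodularity

*Abstract*—In Adaptive Seeding a single budget pays for two decisions: which accessible users should invite their neighbors, and which of the neighbors who respond should be seeded. Seeman and Singer gave a 0.061-approximation to the optimal adaptive policy in the Triggering model. Badanidiyuru et al. raised the guarantee to $(1-1/e)^2\approx0.3996$ and asked whether this is optimal.

Our main result is a 0.583-approximation for every influence function in the Triggering model, with arbitrary response probabilities. When these probabilities are bounded below by any positive constant, we obtain the optimal ratio $1-1/e-\epsilon$, for every monotone submodular function.

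## I. Introduction

Influence maximization, as formulated by Kempe, Kleinberg, and Tardos [1], asks for a few individuals whose adoption of a product starts a large cascade. A campaign can often approach only a small sample of the network, and the influential users tend to be neighbors of this sample. Seeman and Singer [2] introduced Adaptive Seeding to describe how a budget should be spent in order to reach them.

With unrestricted access, the greedy algorithm achieves $1-1/e$, and doing better is NP-hard [1], [4]. This paper asks how much of that guarantee survives when access must be bought first.

### A. Adaptive Seeding

We are given a sample $X$ and a budget $k$. A policy first seeds a set $S\subseteq X$. Each neighbor $j$ of $S$ then becomes accessible, or *realizes*, independently with probability $p_j$. The policy observes the outcome and seeds at most $k-|S|$ realized neighbors. A node has one realization however many of its neighbors are seeded, and the budget must hold in every outcome.

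### B. Techniques for Adaptive Seeding

**Non adaptive benchmarks.** The analyses in [2], [3] pass through policies that fix their second stage in advance and meet the budget in expectation. Such policies can be a factor $1-1/e$ away from the adaptive optimum, and optimizing over them costs this factor again. This is the source of the ratio $(1-1/e)^2$.

**Small blocks.** Following [3], we group a node of $X$ with some of its neighbors into a *block*. Blocks of constant size can be enumerated, and we let their weights depend on the entire realization. If a node typically supplies many seeds, we can afford to pay for it several times and cut its block into small ones. The obstacle is a node that supplies many seeds only on rare occasions. Such occasions can together carry much of a policy's value.

**Spreading the overflow.** We use independence to show that the seeds that do not fit into small blocks can be chosen with a special property: each of them overflows in only a tiny fraction of the scenarios in which it realizes. We can therefore spread their use evenly over scenarios. They lose their coordination with the other seeds, but the coverage they provide becomes almost deterministic, which limits the damage.

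### C. The main result: improved policies for the Triggering model

Write $\theta=1-1/e$ and
$$\alpha=1-\theta e^{1/\theta-2}=0.5838\ldots$$
For every fixed $\epsilon>0$ we give a polynomial-time $(\alpha-\epsilon)$-approximation to the optimal adaptive policy in the Triggering model (Theorem 3.9). The proof uses the coverage structure of this model. We do not determine the best possible ratio for arbitrary probabilities.

We do determine it when all $p_j$ are at least some constant $p_0>0$. In that case we obtain $1-1/e-\epsilon$ for every monotone submodular function (Theorem 4.3).

### D. Paper Organization

Section II defines our relaxation. Section III proves the main result, and Section IV treats probabilities bounded away from zero.

### E. Related Work

The main theorem of Seeman and Singer [2] has ratio $\theta^2/(4(2-1/e))-\epsilon$. We reuse their passage to a sampled coverage function and their device of giving each covered element an owner. The closest work is by Badanidiyuru, Papadimitriou, Rubinstein, Seeman, and Singer [3], who obtain $\theta^2-\epsilon$ for all monotone submodular functions. They also observe that small blocks give $\theta-\epsilon$ when every $p_j=1$. Horel and Singer [5] give scalable algorithms for additive functions, and Rubinstein, Seeman, and Singer [6] study heterogeneous costs.

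Several of our tools come from elsewhere. Dughmi, Roughgarden, and Yan [7] showed that Poisson rounding makes coverage objectives concave, and convex programming is used in [3] to find non adaptive blocks. We also use Sample Average Approximation [8], the correlation argument behind contention resolution schemes [9], continuous greedy [10], and hypercontractivity [11]. Our contribution is the decomposition of the optimal policy and the two ways of spreading its overflow.

## II. Preliminaries

The network has $n$ nodes and $1\le k\le n$. As in [2], the set $Y=\mathcal N(X)$ of neighbors is disjoint from $X$. We delete from $Y$ the nodes with $p_j=0$. A realization $R\subseteq Y$ contains each $j$ independently with probability $p_j$, and
$$OPT=\max_{S\subseteq X,\ |S|\le k}\ \mathbb E\Big[\max\{f(S\cup T):T\subseteq R\cap\mathcal N(S),\ |S|+|T|\le k\}\Big].$$
The function $f$ is always monotone and submodular, with $f(\emptyset)=0$. Let $H=f(X\cup Y)$.

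**Influence functions.** In the Triggering model each node independently draws a set of incoming edges, and $\sigma(A)$ is the expected number of nodes reachable from $A$ in the resulting graph. We assume only that this graph can be sampled efficiently. We allow both $f(A)=\sigma(A)$ and the convention $f(A)=\sigma(A\setminus X)$ of [2].

**Approximation.** An algorithm outputs a set $S$ and a polynomial-time randomized rule for the second stage. Throughout, $\epsilon\le1/10$ is fixed and $1/\epsilon$ is an integer. The degree of the running time depends on $\epsilon$. We will arrange that
$$H\le \mathrm{poly}(n)\cdot OPT,\tag{1}$$
so that values can be estimated to within $\epsilon\,OPT$ by sampling.

Under (1) it suffices to prove guarantees in expectation over the algorithm's coins. No policy exceeds $OPT$, so a run comes within $\epsilon\,OPT$ of its expected value, or does better, with probability at least $\epsilon$. We can repeat and keep the policy with the best estimate.

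We use a constant $\eta>0$, chosen later, and set $L=\lceil1/(\epsilon\eta^2)\rceil$. Under (1) we may assume
$$k\ge(L+4)/\epsilon^3.\tag{2}$$
For smaller $k$ we enumerate all $S$, estimate their values by sampling, and solve the second stage by enumeration.

**Blocks and plans.** A *block* is a set $B$ consisting of one node $x\in X$ and a subset of $\mathcal N(x)$. It is *small* if $|B|\le L+1$. For $y\in\mathbb R_+^X$, a *plan for $(y,R)$* is a nonnegative vector $z$, indexed by the blocks contained in $X\cup R$, with
$$\sum_{B\ni x}z_B=y_x\quad(x\in X),\qquad\sum_B|B|\,z_B\le(1+4\epsilon)k.\tag{3}$$
The second sum is the *cost* of $z$. The plans for $(y,R)$ form a convex set.

Pick each block $B$ independently with probability $1-e^{-z_B}$, and let $A(z)$ be the union of the picked blocks. The value of $z$ is $F(z)=\mathbb E f(A(z))$.

## III. Adaptive Policies from Small Blocks

The proof has four steps.

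1) We replace influence by a coverage function, for which $F$ is concave.
2) We split the seeds of the optimal policy into a base, which fits into small blocks, and an overflow.
3) We spread the overflow, and obtain plans on small blocks with value nearly $\alpha\,OPT$.
4) We compute nearly optimal plans and round them to a policy that always meets the budget.

### A. A concave representation of influence

A *coverage function* has the form $f(A)=\sum_uw_u\mathbf 1[A\cap\Gamma_u\ne\emptyset]$, where $w_u\ge0$ and $\Gamma_u$ is the set of nodes covering the element $u$.

**Lemma 3.1.** *To obtain the ratio $\alpha-O(\epsilon)$ in the Triggering model, it suffices to obtain it for explicitly given coverage functions satisfying (1).*

*Proof:* Suppose first that $OPT\ge\epsilon/n$. Sample polynomially many graphs and average their reachability functions. The result is a coverage function bounded by $n$. By Hoeffding's inequality and a union bound over $2^n$ sets, with high probability it is within $\epsilon^2/n$ of $f$ everywhere. The value of each policy then changes by at most $\epsilon\,OPT$, and (1) holds.

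If $f=\sigma$, then $OPT\ge1$. Under the other convention we may assume $k\ge2$, so $OPT\ge\max_jp_j$. The first paragraph thus applies unless $\sum_jp_j<\epsilon$.

In that case only sets with $|S|\le k-1$ have positive value. Put $h(S)=\sum_{j\in\mathcal N(S)}p_jf(\{j\})$. The value of $S$ is at most $h(S)$ by subadditivity. Seeding any one realized neighbor achieves at least $(1-\epsilon)h(S)$, because $j$ is the only realized node with probability at least $(1-\epsilon)p_j$. We estimate each $f(\{j\})\in[1,n]$ within a factor $1\pm\epsilon$ and maximize $h$ greedily [12]. With high probability this gives the ratio $\theta-O(\epsilon)$, and $\theta>\alpha$. ∎

For a coverage function,
$$F(z)=\sum_uw_u\big(1-e^{-\ell_u(z)}\big),\qquad\ell_u(z)=\sum_{B:\,B\cap\Gamma_u\ne\emptyset}z_B.$$
Hence $F$ is concave, as observed in [7], and $H$-Lipschitz in the $\ell_1$ norm. We call $\ell_u$ the *load* of $u$.

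### B. Splitting the optimal policy

Fix an optimal policy, with first stage $S^*$ and second stage $T=T(R)$. Partition $\mathcal N(S^*)$ into sets $Y_x\subseteq\mathcal N(x)$ for $x\in S^*$, and put
$$T_x=T\cap Y_x,\qquad\mu_x=\mathbb E|T_x|,\qquad n_x=1+\lfloor\epsilon\mu_x\rfloor.$$
Then $\sum_x(1+\mu_x)\le k$ and $\sum_xn_x\le|S^*|+\epsilon k$. The next lemma uses no property of $f$.

**Lemma 3.2.** *Each $T_x$ can be partitioned, as a function of $R$, into a base $C_x$ and an overflow $D_x$ such that*

*(a) $|C_x|\le Ln_x$ always;*

*(b) $\Pr[D_x\ne\emptyset]\le\eta$;*

*(c) $\Pr[j\in D_x\mid j\in R]\le\eta$ for every $j\in Y_x$.*

*Proof:* Let $J_x=\{j\in Y_x:\Pr[j\in T\mid j\in R]>\eta\}$. Then $\sum_{j\in J_x}p_j\le\mu_x/\eta$. Let $C_x$ be the first of the three sets
$$T_x,\qquad T_x\cap J_x,\qquad\emptyset$$
whose size is at most $Ln_x$, and let $D_x=T_x\setminus C_x$. This gives (a). Since $Ln_x\ge\mu_x/\eta^2$, Markov's inequality gives (b).

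For $j\notin J_x$, (c) follows from the definition of $J_x$. If $j\in J_x\cap D_x$, then $|T_x\cap J_x|>Ln_x$, so at least $Ln_x$ nodes of $J_x\setminus\{j\}$ realize. This last event is independent of whether $j$ realizes. By Markov's inequality its probability is at most $\mu_x/(\eta Ln_x)\le\eta$. ∎

Write $C=\bigcup_xC_x$ and $D=\bigcup_xD_x$. Cut each $C_x$ into $n_x$ possibly empty parts of size at most $L$, and add $x$ to each part. Give each of these *base blocks* weight one, adding the weights of repeated blocks. They are small, their union is $S^*\cup C$, and their cost is at most $|S^*|+\epsilon k+|C|$.

### C. The gap of the relaxation

In this subsection $f$ is a coverage function and $\eta=\epsilon^{10}$. The plans we construct are used only in the analysis.

**Labels.** To preserve the budget, we spread the overflow among scenarios in which it has about the same size. Give $R$ the label $\lfloor|D(R)|/(\epsilon k)\rfloor$. Since $|D|<k$, at most $1/\epsilon$ labels occur.

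We now perturb the experiment. With probability $\epsilon$, independently of $R$, reset $C$ and $D$ to be empty and replace the label by a uniformly random one among those that occur. Lemma 3.2(a)–(c) still hold, and
$$\mathbb Ef(S^*\cup C\cup D)\ge(1-\epsilon)OPT.\tag{4}$$
Every outcome with label $c$ satisfies
$$|S^*|+|C|+c\epsilon k\le k,\qquad|D|\le(c+1)\epsilon k\le k.\tag{5}$$

Fix a label $c$, and write $\Pr_c$, $\mathbb E_c$ and $\mathrm{Var}_c$ for conditioning on it. The perturbation ensures that $\Pr[c\mid R]\ge\epsilon^2$ for every $R$. Hence, for every nonnegative function $\phi$ of $R$ and every event $\mathcal E$,
$$\epsilon^2\,\mathbb E\phi\le\Pr[c]\,\mathbb E_c\phi\le\mathbb E\phi,\tag{6}$$
$$\Pr\nolimits_c[\mathcal E]\le\epsilon^{-2}\Pr[\mathcal E],\qquad\Pr\nolimits_c[\mathcal E\mid j\in R]\le\epsilon^{-2}\Pr[\mathcal E\mid j\in R].\tag{7}$$
Realizations need not be independent given the label, but linear functions of them remain concentrated.

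**Lemma 3.3.** *Let $Z=\sum_{j\in R}s_j$, where all $s_j\in[0,\epsilon^8]$. Then each of $\mathrm{Var}\,Z$, $\mathrm{Var}_cZ$ and $(\mathbb E_cZ-\mathbb EZ)^2$ is at most $\epsilon^6\,\mathbb E_cZ$.*

*Proof:* By independence and (6), $\mathrm{Var}\,Z\le\epsilon^8\mathbb EZ\le\epsilon^6\Pr[c]\,\mathbb E_cZ$. Using (6) again,
$$\mathrm{Var}_cZ+(\mathbb E_cZ-\mathbb EZ)^2=\mathbb E_c(Z-\mathbb EZ)^2\le\frac{\mathrm{Var}\,Z}{\Pr[c]}\le\epsilon^6\,\mathbb E_cZ.\qquad∎$$

**Spreading the overflow.** Define
$$r_j=\Pr\nolimits_c[j\in D\mid j\in R],\qquad v_x=\epsilon(1+\mu_x).$$
By Lemma 3.2(c) and (7), $r_j\le\epsilon^8$. Given $R$, form a set $P_x$ by including each $j\in R\cap Y_x$ with probability $r_j/v_x$, using fresh independent coins. We *discard* $P_x$ if $|P_x|>L$ or if $\sum_{j\in R}r_j>(c+2)\epsilon k$. The *spread block* of $x$ is $\{x\}$ if $P_x$ is discarded, and $\{x\}\cup P_x$ otherwise.

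In an outcome with label $c$, let $z$ consist of the base blocks together with, for each $x\in S^*$, the distribution of its spread block given $R$, multiplied by $v_x$. All these blocks are small. The total weight at $x$ is $y^*_x=n_x+v_x$, whatever the outcome and the label. Set $y^*_x=0$ outside $S^*$. Since $\sum_xv_x\le\epsilon k$, (5) bounds the cost by
$$\big(|S^*|+\epsilon k+|C|\big)+\big(\epsilon k+(c+2)\epsilon k\big)\le(1+4\epsilon)k.$$
Thus $z$ is a plan for $(y^*,R)$.

For $j\in Y_x$, let $\mathcal E_j$ be the event that $|P_x\setminus\{j\}|\ge L$ or $\sum_{i\in R}r_i>(c+2)\epsilon k$. When $j\in P_x$, this is exactly the event that $P_x$ is discarded.

**Lemma 3.4.** $\Pr_c[\mathcal E_j\mid j\in R]\le\epsilon$.

*Proof:* Keep the rates $r_i$ fixed and first work without conditioning on the label. By (6),
$$\mathbb E|P_x|\le\frac{\Pr[c]\,\mathbb E_c|D_x|}{\epsilon^2v_x}\le\frac{\mu_x}{\epsilon^2v_x}\le\epsilon^{-3}.$$
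The set $P_x\setminus\{j\}$ is independent of the event $j\in R$. So, given this event, it has size at least $L$ with probability at most $\epsilon^{-3}/L\le\epsilon^4$.

Next let $Z=\sum_{i\in R}r_i$. We have $\mathbb E_cZ=\mathbb E_c|D|\le(c+1)\epsilon k\le k$. Lemma 3.3 gives $\mathbb EZ\le(c+1)\epsilon k+\epsilon^3\sqrt k$ and $\mathrm{Var}\,Z\le\epsilon^6k$. Forcing $j$ into $R$ increases $Z$ by at most $\epsilon^8$. By Chebyshev's inequality,
$$\Pr[Z>(c+2)\epsilon k\mid j\in R]\le\Pr[Z-\mathbb EZ>\epsilon k/2]\le4\epsilon^4.$$
Now (7) gives $\Pr_c[\mathcal E_j\mid j\in R]\le5\epsilon^2\le\epsilon$. ∎

The constant $\alpha$ comes from the following inequality.

**Lemma 3.5.** *If $m,b\ge0$ and $m+b\le1$, then $1-(1-\theta m)e^{-b}\ge\alpha(m+b)$.*

*Proof:* Suppose $m+b=1$. Applying $s\le e^{s-1}$ to $s=1/\theta-m$ gives
$$(1-\theta m)e^{m-1}\le\theta e^{1/\theta-2}=1-\alpha.$$
For $t\in[0,1]$, the function $(1-\theta mt)e^{-bt}$ is convex, being a product of nonnegative, nonincreasing convex functions. It equals $1$ at $t=0$, so it is at most $1-\alpha t$. This is the claim for the pair $(tm,tb)$. ∎

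**Lemma 3.6.** *There are plans $z^R$ for $(y^*,R)$, supported on small blocks, with $\mathbb EF(z^R)\ge(\alpha-4\epsilon)OPT$.*

*Proof:* Fix an element $u$ and a label $c$. Let $a$ be the indicator that $S^*\cup C$ covers $u$. If $a=0$ and $D$ covers $u$, call the first node of $D\cap\Gamma_u$, in a fixed order, the *owner* of $u$. Put
$$m=\mathbb E_ca,\qquad b=\Pr\nolimits_c[u\text{ has an owner}].$$
Then $m+b$ is the probability, given $c$, that $S^*\cup C\cup D$ covers $u$. Define
$$o_j=\Pr\nolimits_c[j\text{ is the owner}\mid j\in R],\qquad W_x=\sum_{j\in R\cap Y_x}o_j,\qquad W=\sum_xW_x.$$
We have $o_j\le r_j$ and $\mathbb E_cW=b$. By Lemma 3.2(b) and (7), $\mathbb E_cW_x\le\Pr_c[D_x\ne\emptyset]\le\epsilon^8$. Lemma 3.3 therefore gives
$$\mathrm{Var}_cW\le\epsilon^6b,\qquad\mathbb E_cW_x^2\le2\epsilon^6\,\mathbb E_cW_x.\tag{8}$$

We first show that the spread blocks put a load of nearly $W$ on $u$. Mark each $j\in P_x$ independently with probability $o_j/r_j$. Given $R$, the nodes of $R\cap Y_x$ are then marked independently with probabilities $o_j/v_x$, and every marked node covers $u$. Also, given $R$, the mark of $j$ is independent of $\mathcal E_j$. By inclusion–exclusion and a union bound, the spread block of $x$ covers $u$ with probability at least
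$$\frac{W_x}{v_x}-\frac{W_x^2}{2v_x^2}-\sum_{j\in R\cap Y_x}\frac{o_j}{v_x}\Pr[\mathcal E_j\mid R].$$
The base blocks contribute a load of at least $a$. Thus $\ell_u(z)\ge a+W-\Delta$, where
$$\Delta=\sum_x\Big(\frac{W_x^2}{2v_x}+\sum_{j\in R\cap Y_x}o_j\Pr[\mathcal E_j\mid R]\Big).$$
By (8), Lemma 3.4 and $v_x\ge\epsilon$, we have $\mathbb E_c\Delta\le\epsilon^5b+\epsilon b\le2\epsilon b$.

We next replace $W$ by its mean. Since $a\in\{0,1\}$, we have $e^{-a}=1-\theta a$. Since $W,b\ge0$, Taylor's theorem gives $e^{-W}\le e^{-b}(1-(W-b))+(W-b)^2/2$. By Cauchy–Schwarz and (8),
$$\begin{aligned}\mathbb E_ce^{-a-W}&\le(1-\theta m)e^{-b}+\theta e^{-b}\,\mathbb E_c[a(W-b)]+\tfrac12\mathrm{Var}_cW\\&\le(1-\theta m)e^{-b}+\epsilon^3\sqrt{mb}+\tfrac12\epsilon^6b\\&\le(1-\theta m)e^{-b}+\epsilon(m+b).\end{aligned}$$
The function $1-e^{-s}$ is increasing and 1-Lipschitz for $s\ge0$. Together with Lemma 3.5 this yields
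$$\mathbb E_c\big[1-e^{-\ell_u(z)}\big]\ge1-\mathbb E_ce^{-a-W}-\mathbb E_c\Delta\ge(\alpha-3\epsilon)(m+b).$$
Multiply by $w_u\Pr[c]$, sum over $u$ and $c$, and use (4). We get $\mathbb EF(z)\ge(\alpha-4\epsilon)OPT$.

Finally let $z^R=\mathbb E[z\mid R]$, where the average is over the perturbation. This is a plan for $(y^*,R)$ by convexity, and $\mathbb EF(z^R)\ge\mathbb EF(z)$ by concavity of $F$. ∎

### D. Computing plans

We state this step in a form that also serves Section IV. A *scenario* $\xi$ consists of $R$ and possibly some independent random bits. Suppose that from $\xi$ we can compute in polynomial time:

- a list of blocks contained in $X\cup R$, which includes every singleton $\{x\}$;
- a concave function $G_\xi$ of the weights on these blocks, with efficiently computable value and gradient, which vanishes at $0$ and is $H$-Lipschitz in $\ell_1$.

For $\|y\|_1\le(1+4\epsilon)k$, let $Q(y,\xi)$ be the maximum of $G_\xi$ over the plans for $(y,R)$ supported on the list.

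**Lemma 3.7.** *Under (1), one can find in randomized polynomial time a vector $y$, and a polynomial-time rule mapping a fresh scenario $\xi$ to a plan $z^\xi$ for $(y,R)$ supported on its list, such that*
$$\mathbb EG_\xi(z^\xi)\ge\max_{y'}\mathbb EQ(y',\xi)-\epsilon\,OPT.$$

*Proof:* We first show that $Q(\cdot,\xi)$ is $3H$-Lipschitz. Let $\|y-y'\|_1=s$ and take a plan for $y$. Remove weight at the nodes where $y'_x<y_x$, and add weight to $\{x\}$ where $y'_x>y_x$. The cost grows by at most $s$. To restore the budget, move weight from larger blocks to the corresponding singletons. Each unit moved saves at least one unit of cost, and moving everything gives a feasible plan, so moving at most $s$ units suffices. The plan has changed by at most $3s$ in $\ell_1$.

We also have $|Q|\le2kH$. For any inverse polynomial accuracy, the domain of $y$ has a net of size $\exp(\mathrm{poly}(n))$. By Hoeffding's inequality and (1), polynomially many sampled scenarios make the expected value of the largest error, over all $y$, in the empirical mean of $Q(y,\cdot)$ at most $\epsilon\,OPT/4$.

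Maximizing the empirical mean is a concave program in $y$ and one plan per sample, under the linear constraints (3). We solve it to within $\epsilon\,OPT/4$ by the ellipsoid method. For a fresh $\xi$ we keep $y$ fixed and solve the program defining $Q(y,\xi)$ to the same accuracy. The sampling error is incurred twice, so the total loss is at most $\epsilon\,OPT$. ∎

### E. The main result

The following procedure turns plans into an adaptive policy.

> **POISSONSEEDING**
>
> **input:** a vector $y$ and a rule $\xi\mapsto z^\xi$ giving plans for $(y,R)$
>
> 1. Independently give each $x\in X$ a Poisson number of tickets with mean $(1-6\epsilon)y_x$. Let $S$ be the set of nodes with a ticket. If $|S|>k$, stop. Otherwise seed $S$.
> 2. Observe the realizations in $\mathcal N(S)$. Complete them to a scenario $\xi$ by simulating the other nodes and the random bits.
> 3. Each ticket of $x$ independently picks a block $B\ni x$ with probability $z^\xi_B/y_x$.
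> 4. If the distinct picked blocks have total size at most $k$, seed their nodes in $Y$.

**Lemma 3.8.** *Let $f$ be monotone submodular, and suppose that the plans use only blocks of size at most $\epsilon^3k$. Then POISSONSEEDING is always feasible and has expected value at least $(1-7\epsilon)\mathbb EF(z^\xi)$.*

*Proof:* Every node of $S$ lies in a picked block, so the test in step 4 ensures feasibility. For the analysis, let steps 2 and 3 be simulated also when $|S|>k$. The test then fails.

The completed scenario has the correct distribution and is independent of the tickets. Condition on it and write $z=z^\xi$. By Poisson splitting, blocks are picked independently, with probabilities
$$q_B=1-e^{-(1-6\epsilon)z_B}\ge(1-6\epsilon)(1-e^{-z_B}).$$
Order the blocks, and let $\phi_B$ be the marginal value of $B$ with respect to the picked blocks that precede it. If the test passes, the value of the policy is the sum of $\phi_B$ over the picked blocks.

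Condition on $B$ being picked. The total size of the other picked blocks has mean at most $(1-6\epsilon)(1+4\epsilon)k\le(1-2\epsilon)k$ and variance at most $\epsilon^3k^2$. Since $|B|\le\epsilon k$, Chebyshev's inequality shows that the test passes with probability at least $1-\epsilon$.

Both $\phi_B$ and the indicator of passing are nonincreasing in the other picks. Two nonincreasing functions of independent variables are nonnegatively correlated, by Harris's inequality [13]. So the expected value is at least $(1-\epsilon)\sum_Bq_B\,\mathbb E\phi_B$.

The same sum, with the larger picking probabilities $1-e^{-z_B}$, equals $F(z)$. Raising the probabilities can only lower each $\mathbb E\phi_B$, by submodularity. Hence $\sum_Bq_B\,\mathbb E\phi_B\ge(1-6\epsilon)F(z)$. ∎

**Theorem 3.9.** *Fix $\epsilon>0$. For every influence function in the Triggering model, all probabilities $p_j$, and every $\beta>0$, one can compute in time $\mathrm{poly}(n,\log(1/\beta))$ an adaptive policy whose expected value is, with probability at least $1-\beta$, at least*
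$$\Big(1-\big(1-\tfrac1e\big)e^{-\frac{e-2}{e-1}}-\epsilon\Big)OPT=(0.5838\ldots-\epsilon)\,OPT.$$

*Proof:* By Lemma 3.1 we may take $f$ to be a coverage function satisfying (1), and we may assume (2). Apply Lemma 3.7 with $G_\xi=F$ and the list of all small blocks in $X\cup R$, of which there are $n^{O(L)}$. By Lemma 3.6 the resulting plans have expected value at least $(\alpha-5\epsilon)OPT$.

By (2), small blocks have size at most $\epsilon^3k$. Lemma 3.8 therefore gives a policy of expected value at least $(\alpha-12\epsilon)OPT$. We amplify the success probability as in Section II and rescale $\epsilon$. ∎

## IV. Probabilities Bounded Away from Zero

We conclude with the case in which all $p_j\ge p_0$, for a constant $p_0>0$. Here a small amount of noise suffices to spread the overflow, so it stays coordinated with the base. In this section $f$ is any monotone submodular function, given by a value oracle.

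First replace each $p_j$ by $(1-\epsilon)p_j$. A policy for the new instance can be run on the old one by ignoring each realized node with probability $\epsilon$. The optimum falls by at most a factor $1-\epsilon$: run the old optimal policy on a simulated superset of the realization, so that each of its seeds is available with probability at least $1-\epsilon$, and use submodularity.

Now all $p_j\in[\lambda,1-\lambda]$, where $\lambda=\min\{\epsilon,p_0/2\}$. The case $k=1$ is trivial. For $k\ge2$ we have $OPT\ge\lambda H/n$, so (1) holds and we may assume (2).

### A. Spreading the overflow with noise

Obtain $R'$ from $R$ by independently resampling the status of each node with probability $\epsilon$. The pair $(R,R')$ is exchangeable. The General Hypercontractivity Theorem [11, Ch. 10] states that if $q>2$ and $1-\epsilon\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then every real function $h$ satisfies
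$$\big\|\mathbb E[h(R')\mid R]\big\|_2\le\|h\|_{q/(q-1)}.$$
The condition holds when $q$ is close enough to 2. With $\gamma=1-2/q>0$, every family $\mathcal A$ of realizations therefore satisfies
$$\mathbb E\big[\Pr[R'\in\mathcal A\mid R]^2\big]\le\Pr[R'\in\mathcal A]^{1+\gamma}.\tag{9}$$
Set $M=2/\epsilon^3$, $\delta=\epsilon/M$ and $\eta=(\epsilon\delta)^{1/\gamma}$, and apply Lemma 3.2 with this $\eta$. No labels are needed.

**Lemma 4.1.** *There is a random set $I\subseteq S^*$, with $\Pr[x\in I\mid R]\le\delta$ for all $x$ and $R$, such that*
$$O=S^*\cup\big(C(R')\cap R\big)\cup\bigcup_{x\in I}\big(D_x(R')\cap R\big)$$
*satisfies $\mathbb Ef(O)\ge(1-2\epsilon)OPT$.*

*Proof:* List $S^*\cup T(R')$ in a fixed order, and let $\phi_j$ be the marginal value of node $j$ with respect to its predecessors. These numbers depend only on $R'$, and their sum has mean $OPT$. By submodularity, $f(O)\ge\sum_{j\in O}\phi_j$.

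Let $\psi_x=\sum_{j\in D_x(R')}\phi_j$. Put $x$ in $I$ when $\psi_x$ falls in the top $\delta$ fraction of its conditional distribution given $R$, breaking ties at random. For $s\ge0$ write $h_s(R)=\Pr[\psi_x>s\mid R]$. Then
$$\Pr[\psi_x>s,\ x\notin I\mid R]=\max\{h_s-\delta,0\}\le h_s^2/\delta.$$
Lemma 3.2(b) gives $\Pr[\psi_x>s]\le\eta$. By (9),
$$\mathbb E\big[\psi_x\mathbf 1[x\notin I]\big]\le\frac1\delta\int_0^\infty\Pr[\psi_x>s]^{1+\gamma}\,ds\le\frac{\eta^\gamma}{\delta}\,\mathbb E\psi_x=\epsilon\,\mathbb E\psi_x.$$
So omitting the overflows outside $I$ removes at most $\epsilon\,OPT$ from the expected sum. Given $R'$, each of its nodes is missing from $R$ with probability at most $\epsilon$. Intersecting with $R$ thus removes at most another $\epsilon\,OPT$. ∎

### B. Greedy blocks

Let $g$ be monotone submodular with $g(\emptyset)=0$. A *greedy block* for $(g,R)$ consists of a node $x\in X$ and the first $i\le\lceil k/M\rceil$ nodes that the greedy algorithm for $g$ picks from $R\cap\mathcal N(x)$. By (2), it has size at most $\epsilon^3k$. Let $y^\circ_x=n_x+\epsilon$ for $x\in S^*$, and $y^\circ_x=0$ otherwise.

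**Lemma 4.2.** *For every $R$ and $g$ there is a plan $d$ for $(y^\circ,R)$, supported on small blocks and greedy blocks, with*
$$\sum_Bd_B\,g(B)\ge(1-\epsilon)\,\mathbb E[g(O)\mid R].$$

*Proof:* Fix an outcome of $(R',I)$. Take the base blocks of $R'$ and intersect them with $X\cup R$, keeping their weights.

For each $x\in I$ for which $D'=D_x(R')\cap R$ is nonempty, let $s=|D'|$ and $i=\lceil s/M\rceil$. Give weight $s/i\le M$ to the greedy block of $x$ with $i$ neighbors. The first $i$ greedy picks have value at least $(1-(1-1/s)^i)\,g(D')$ by [12]. So this block contributes at least
$$\frac si\Big(\frac is-\frac{i(i-1)}{2s^2}\Big)g(D')\ge\Big(1-\frac1{2M}\Big)g(D')\ge(1-\epsilon)\,g(D'),$$
and its neighbors add exactly $s$ to the cost. By subadditivity, all the blocks together contribute at least $(1-\epsilon)g(O)$.

Now average over $(R',I)$ given $R$. The weight at $x$ is at most $n_x+M\delta=y^\circ_x$, and we make it equal by adding weight to $\{x\}$. The cost is at most $\sum_xy^\circ_x+(k-|S^*|)\le(1+2\epsilon)k$. ∎

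### C. An optimal approximation

**Theorem 4.3.** *Fix $\epsilon,p_0>0$. If all $p_j\ge p_0$, Adaptive Seeding has a randomized polynomial-time $(1-1/e-\epsilon)$-approximation for every monotone submodular function given by a value oracle, and for the Triggering model.*

*Proof:* In the Triggering model, the sampled coverage function of Lemma 3.1 provides the oracle. We run continuous greedy for $N=2k/\epsilon$ steps, maintaining a rule that computes a vector $z^t$ from a scenario. Initially $z^0=0$.

In step $t$, define
$$\bar g(B)=\mathbb E\big[f(A(z^{t-1})\cup B)-f(A(z^{t-1}))\big],$$
where the expectation is over $A(z^{t-1})$ only. Let $g$ be the corresponding average over polynomially many samples, whose random bits we add to the scenario. Then $g$ is monotone submodular. By Hoeffding's inequality and a union bound over all sets, we can ensure that $\mathbb E\|g-\bar g\|_\infty\le\epsilon\,OPT/(3k)$.

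Apply Lemma 3.7 to the small blocks and the greedy blocks for $(g,R)$, with the objective $G_\xi(d)=\sum_Bd_Bg(B)$. This gives a vector $y^t$ and a rule for a plan $d^t$. Set $z^t=z^{t-1}+d^t/N$. On any scenario we can compute $z^t$ in polynomial time by replaying these steps with the stored vectors $y^1,\dots,y^t$.

Let $\Phi_t=\mathbb EF(z^t)$. Given $R$, draw $O$ independently of the algorithm. Monotonicity gives $\bar g(O)\ge f(O)-F(z^{t-1})$. Since $\|d^t\|_1\le2k$, Lemmas 3.7, 4.1 and 4.2 imply
$$\mathbb E\sum_Bd^t_B\,\bar g(B)\ge(1-\epsilon)\big((1-2\epsilon)OPT-\Phi_{t-1}\big)-2\epsilon\,OPT.$$

The set $A(z^t)$ is distributed as the union of independent copies of $A(z^{t-1})$ and $A(d^t/N)$. In the latter, $B$ is the only picked block with probability
$$\big(e^{d^t_B/N}-1\big)e^{-\|d^t\|_1/N}\ge(1-\epsilon)\,d^t_B/N.$$
Therefore
$$\Phi_t-\Phi_{t-1}\ge\frac{1-\epsilon}N\,\mathbb E\sum_Bd^t_B\,\bar g(B)\ge\frac{(1-6\epsilon)OPT-\Phi_{t-1}}N,$$
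and so $\Phi_N\ge(1-1/e)(1-6\epsilon)OPT$.

In every scenario, $z^N$ is a plan for $(\frac1N\sum_ty^t,R)$ whose blocks have size at most $\epsilon^3k$. We apply Lemma 3.8, amplify, and rescale $\epsilon$. ∎

The constant in Theorem 4.3 is optimal. When $X$ is a single node and every $p_j=1$, the problem contains monotone submodular maximization under a cardinality constraint. There, any constant ratio above $1-1/e$ requires superpolynomially many value queries [14], and is NP-hard for coverage functions [4].
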